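# Testing monotone distributions over every partial order

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many draws are needed to decide whether a monotone distribution over a partially ordered set is uniform or $\epsilon$-far from uniform? Rubinfeld and Servedio answered this question for the Boolean cube. We answer it for every finite poset, up to a constant factor in $\epsilon$ and a factor that is polylogarithmic in the answer and independent of the size of the poset. The sample complexity is the reciprocal of the least possible root-mean-square correlation between two independent copies of a random $\epsilon$-far monotone distribution. It is attained by a tester that averages one function over the sample and then counts collisions in one random partition of the domain. A tester of this form, optimal up to factors polylogarithmic in the domain size and $1/\epsilon$, can be computed from the poset in polynomial time. The main ingredient is a construction that turns any family of distributions which defeats these simple testers into a family which defeats all testers. The method extends to testing identity to a known monotone distribution. It shows that a poset has polylogarithmic identity testers for all its monotone distributions exactly when it has a polylogarithmic learner.

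## 1 Introduction

Testing whether a distribution on $N$ points is uniform or $\epsilon$-far from uniform in $L_1$ distance takes $\Theta(\sqrt N/\epsilon^2)$ draws [12, 22]. Far fewer may suffice if the domain carries a partial order and the distribution is promised to be *monotone*, meaning that larger elements are at least as likely as smaller ones. On a total order the answer is $\Theta(1/\epsilon^2)$ [6]. On the cube $\{-1,1\}^n$, Rubinfeld and Servedio [23] showed that $\tilde O(n/\epsilon^2)$ draws suffice and that $\Omega(n/\log^2 n)$ are necessary. They also found that testing identity to a biased product distribution takes $2^{\Omega(n)}$ draws under the same promise.

Following [23], call a testing problem *easy* if $\mathrm{poly}(\log N,1/\epsilon)$ draws suffice. The question behind that paper is when monotonicity makes a problem easy. Its upper bound comes from an isoperimetric inequality, and its lower bounds come from random mixtures of subcubes. Both arguments are tailored to the cube, and nothing in them explains why they should nearly meet. We show that suitable generalizations of the two arguments are dual to each other, and nearly meet on every poset.

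**Our results.** For distributions $p,p'$ on an $N$-element poset, let $\chi(p,p')=N\sum_x p(x)p'(x)-1$. Define
$$\tau(\epsilon)=\max\ \big(\mathbf E\,\chi(p,p')^2\big)^{-1/2},$$
where $p,p'$ are independent copies of a random monotone distribution that is always $\epsilon$-far from uniform, and the maximum is over its law. Our main result (Theorem 14) is that uniformity testing has sample complexity $\tau(\epsilon)$, up to a factor $O(\log^2\tau)$ and a constant factor in $\epsilon$. All constants are absolute.

Quantities like $\tau$ are known to limit statistical query algorithms [11], but in general they do not limit unrestricted testers, even for convex classes. For example, consider mixtures of the $n$ distributions on the cube that fix one coordinate to $1$ and leave the rest uniform. For constant $\epsilon$ this class has $\tau\ge\sqrt n$, yet $O(\log n)$ draws suffice to find a biased coordinate. Our theorem says that such a gap never occurs for the class of all monotone distributions on a poset.

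One tester, with two parameters that depend on the poset, is always nearly optimal (Theorem 6). It averages a function $\psi$ over the sample, and then runs a standard identity test on the cells of a random partition. If the poset is given explicitly, suitable parameters can be computed in polynomial time, and the resulting tester is within a factor $O(\log^3(N/\epsilon))$ of optimal (Theorem 18).

Theorem 6 also covers testing identity to any known monotone distribution of full support, with a logarithmic factor in $\epsilon$ in place of a constant. We deduce that if all identity problems on a poset are easy, then monotone distributions on it are easy to learn (Theorem 17). Rubinfeld and Servedio read their lower bounds as evidence that monotone distributions on the cube have no concise description. Our result shows that, on any poset, hardness of learning forces hardness of testing.

Finally, we evaluate $\tau$ for all symmetric posets with two levels, where it is governed by the vertex expansion of small sets (Theorem 16). For instance, a zigzag cycle has complexity $\tilde\Theta(N^{2/5}/\epsilon^2)$, and the two middle levels of the cube have complexity $\tilde\Theta(n^2/\epsilon^2)$. We do not know whether the logarithmic losses in our theorems are necessary.

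**Our techniques.** By the minimax theorem, it is enough to defeat each prior over monotone distributions separately. If the mean of the prior is distinguishable from uniform, an average detects it. Otherwise we define the distance between two points $x,y$ to be the variation distance between the posteriors given the single draw $x$ and given the single draw $y$. If this metric has a good clustering, then the identity test on the clusters succeeds.

If it does not, we build a new prior. We intersect level sets of several independent members of the old prior to obtain small monotone "bumps", and take the maximum of a Poisson collection of bumps. This uses the fact that minima and maxima preserve monotonicity. The resulting random function is nearly independent at distant points, so no tester can detect it. On the cube, starting from the $n$ distributions that fix one coordinate, the bumps are essentially the subcubes used in [23].

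Several ingredients are borrowed. The bumps combine correlated sampling [16] with amplification by intersection [14]. Their maximum is a max-stable process [9], and is a relative of Talagrand's random DNF [25]. Our clustering adapts that of Mettu and Plaxton [20]. Perturbations of spatially varying width were used for Lipschitz densities by Balakrishnan and Wasserman [4]. Testing against a convex set with a single statistic goes back to Le Cam [17].

**Other related results.** Adamaszek, Czumaj and Sohler [2] extended the upper bound of [23] to grids and real cubes. Later work on the cube treats learning [24], subcube conditioning [8] and unate distributions [18]. General posets have been studied for the different problem of testing *whether* a distribution is monotone [3, 7]. For weighted antichains, our problem is the instance-optimal identity testing of Valiant and Valiant [26], whose tester we use as a subroutine.

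In statistics, testing homogeneity against ordered alternatives goes back to Bartholomew [5] and to the linear contrasts of Abelson and Tukey [1]. Wei, Wainwright and Guntuboyina [27] analyze the likelihood ratio test for convex cones in Gaussian noise and show that it can be suboptimal. We know of no earlier characterization, or nearly optimal tester, for an arbitrary order.

**Outline of paper.** Section 2 fixes notation. Section 3 presents the tester and derives its optimality from a dichotomy. Section 4 proves the dichotomy and applies it. Section 5 gives the polynomial-time construction.

## 2 Preliminaries

Throughout, $P$ is a poset with $N\ge2$ elements. A function $u:P\to\mathbf R$ is *monotone* if $u(x)\le u(y)$ whenever $x\le y$. An *up-set* is a set whose indicator is monotone.

We allow an arbitrary base distribution $\mu$ with $0<\mu(x)\le 1/2$ for all $x$, and call a distribution $p$ *monotone* if $p/\mu$ is. The introduction describes the case of uniform $\mu$.

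The letter $q$ denotes a known monotone distribution of full support, and $s=\ln(q/\mu)$. Thus $s$ is monotone, and $s=0$ in the main case $q=\mu$. We write $p[u]=\sum_xp(x)u(x)$, $\langle u,v\rangle=q[uv]$ and $\|u\|_2^2=q[u^2]$. For distributions, $\|p-q\|_1=\sum_x|p(x)-q(x)|$, and $p$ is *$\epsilon$-far* from $q$ if this is at least $\epsilon$.

Let $\mathrm{Opt}(q,\epsilon)$ be the least number of draws with which a tester can accept $q$, and reject every monotone $p$ that is $\epsilon$-far from $q$, each with probability at least $2/3$.

A *prior* is a finitely supported distribution over monotone distributions $p$. Its mean is written $\bar p$. Put
$$\chi(p,p')=\sum_x\frac{(p(x)-\mu(x))(p'(x)-\mu(x))}{\mu(x)},$$
and define $\tau(\epsilon)$ as in the introduction, with $\mu$ in place of the uniform distribution. If $h=p/\mu-1$ and $h\otimes h$ is the corresponding rank-one operator on $L_2(\mu)$, then
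$$\chi(\bar p,\bar p)=\mathbf E\chi(p,p')\le\big(\mathbf E\chi(p,p')^2\big)^{1/2}=\|\mathbf E\,h\otimes h\|_{HS}.\tag{1}$$
So $1/\tau$ is the least Hilbert–Schmidt norm in the convex hull of a compact set. By Carathéodory's theorem it is attained by a prior.

We use the divergence $D(p)=\sum_x (p(x)-q(x))^2/(p(x)+q(x))$ and the *advantage* of a function $\psi$,
$$\mathrm{adv}_\psi(p)=2(p[\psi]-q[\psi])-p[\psi^2]-q[\psi^2].$$
The advantage is affine in $p$ and concave in $\psi$. Its maximum over $\psi:P\to[-1,1]$ is $D(p)$, attained at $\psi=(p-q)/(p+q)$. Hence $D$ is convex. By Cauchy–Schwarz, $\|p-q\|_1^2\le2D(p)$. Both $\min(1,(u-1)^2)$ and $\min(1,\ln^2u)$ are at most $4(u-1)^2/(u+1)$, so
$$q[\min(1,g^2)]\le4D(p)\qquad\text{for } g=p/q-1\text{ and for }g=\ln(p/q).\tag{2}$$

For a partition $\pi$ of $P$ into cells $C$, define
$$W(\pi)=\sum_Cq(C)^{2/3},\qquad \mathrm{err}(\pi,p)=\sum_C\min_{a\in\mathbf R}\sum_{x\in C}|p(x)-aq(x)|,$$
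$$\mathrm{loss}(\pi,p)=\|p-q\|_1-\sum_C|p(C)-q(C)|.$$
A cell contributes to the loss twice the smaller of $\sum_C(p-q)_+$ and $\sum_C(q-p)_+$. This is at most $2q(C)$, and at most twice the cell's contribution to err. In particular $\mathrm{loss}\le2\,\mathrm{err}$. Replacing $p$ by $q+(p-q)/\lambda$ divides err by $\lambda$.

We need four standard facts.

**Fact 1** [26] *There is an efficient tester that, given $q$ and $\pi$, makes $O(W(\pi)^{3/2}/\epsilon^2)$ draws from $p$ and distinguishes $p=q$ from $\sum_C|p(C)-q(C)|\ge\epsilon$ with error probability at most $1/20$.*

**Fact 2** [15] *Let $p=(1+h)q$ be a random distribution and let $h'$ be an independent copy of $h$. The $\chi^2$-divergence of $\mathbf E\,p^{\otimes m}$ from $q^{\otimes m}$ is $\mathbf E(1+\langle h,h'\rangle)^m-1$. Hence if $\mathbf E\,e^{m\langle h,h'\rangle}\le1.04$, their variation distance is at most $0.1$.*

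**Fact 3** [10] *Let $X\subset\mathbf R^k$ be compact and convex, and let $Y$ be convex. If $F(x,y)$ is continuous and convex in $x$ and affine in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.*

**Fact 4** (cf. [28]) *Let $G$ be a bounded function of a Poisson process with finite intensity measure $\nu$. Suppose that adding a point $\omega$ always changes $G$ by at most $c_\omega$, where $\sup c_\omega\le a$ and $\int c_\omega^2\,d\nu\le a^2$. Then $\mathbf{Var}\,G\le a^2$, and $\mathbf E\,e^{t(G-\mathbf EG)}\le e^{t^2a^2}$ for $0\le t\le1/a$.*

**Proof:** Reveal the process as a union of $n$ independent processes of intensity $\nu/n$. Given the past, each martingale difference has the form $V-\mathbf EV$, where $|V|$ is at most the sum $\Sigma$ of $c_\omega$ over the new points. Thus
$$\ln\mathbf E e^{t(V-\mathbf EV)}\le\mathbf E[e^{tV}-1-tV]\le\mathbf E[e^{t\Sigma}-1-t\Sigma].$$
Summing and letting $n\to\infty$ gives $\ln \mathbf Ee^{t(G-\mathbf EG)}\le\int(e^{tc_\omega}-1-tc_\omega)\,d\nu$. This is at most $t^2a^2$ when $ta\le1$. Letting $t\to0$ gives the variance bound. ■

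**Claim 5** *For $\epsilon\le1/2$ we have $\tau(\epsilon)\ge3/(4\epsilon^2)$ and $\mathrm{Opt}(\mu,\epsilon)=\Omega(1/\epsilon^2)$.*

**Proof:** Some final segment $A$ of a linear extension has measure $\alpha\in[\frac14,\frac34]$. Let $h=\epsilon(\mathbf 1_A-\alpha)/(2\alpha(1-\alpha))$. Then $p=(1+h)\mu$ is monotone and $\epsilon$-far from $\mu$, and $\chi(p,p)\le4\epsilon^2/3$. Now use Fact 2. ■

In what follows $K$ is a sufficiently large absolute constant, and $C_0$ is an absolute constant that is sufficiently large in terms of $K$.

## 3 A testing algorithm for every poset

This section shows that the algorithm in Figure 1 can imitate any tester.

**Theorem 6** *Let $\epsilon\le1/2$ and $m\ge1/\epsilon^2$.*

*(i) If $\mathrm{Opt}(\mu,\epsilon/C_0)\le m$, then for suitable $M,\psi,\pi$ the algorithm `AverageAndCount` tests identity to $\mu$ at distance $\epsilon$ with $O(m\ln^2m)$ draws.*

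*(ii) If $\mathrm{Opt}(q,\epsilon/(C_0\ln m))\le m$, then for suitable $M,\psi,\pi$ it tests identity to $q$ at distance $\epsilon$ with $O(m)$ draws.*

> **Algorithm** `AverageAndCount`
>
> 1. Make $\lceil320M\rceil$ draws. Reject if the average of $\psi$ over them exceeds $q[\psi]+\frac14(q[\psi^2]+1/M)$.
> 2. Sample the partition $\pi$. Run the tester of Fact 1 on fresh draws with distance $\epsilon/2$, and return its answer.

Figure 1: The tester, specified by a number $M$, a function $\psi$ and a random partition $\pi$.

**Lemma 7** *Let $\eta=\epsilon/1000$. Suppose that every monotone $p$ with $\mathrm{adv}_\psi(p)<1/M$ has $\mathbf E\,\mathrm{loss}(\pi,p)\le54\eta$. Then the algorithm accepts $q$, and rejects each $\epsilon$-far monotone $p$, with probability at least $0.8$.*

**Proof:** Let $\Gamma_0=\frac12(q[\psi^2]+1/M)\ge\frac1{2M}$. Under $q$ the variance of $\psi$ is at most $2\Gamma_0$. By Chebyshev's inequality, step 1 rejects $q$ with probability at most $8/(320M\Gamma_0)\le1/20$. Step 2 also rejects $q$ with probability at most $1/20$.

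If $\mathrm{adv}_\psi(p)\ge1/M$, then $\Gamma=p[\psi]-q[\psi]$ satisfies $\Gamma\ge\Gamma_0$ and $p[\psi^2]\le2\Gamma$. The same calculation shows that step 1 rejects with probability at least $19/20$. Otherwise the loss exceeds $\epsilon/2$ with probability at most $0.108$. When it does not, step 2 rejects an $\epsilon$-far $p$ with probability at least $19/20$. ■

We next describe the only thing that can prevent a good choice of $\psi$ and $\pi$. For $\Lambda\ge1$, an *$(\eta,M,\Lambda)$-obstruction at $q$* is a random function $h:P\to[-\frac12,\frac12]$ with the following properties.

1. It always holds that $q[h]=0$, that $q[|h|]\ge\eta/640$, and that $h+\Lambda s/8$ is monotone.
2. For an independent copy $h'$, we have $\mathbf E\langle h,h'\rangle^2\le(2\Lambda^2/M)^2$, and $\mathbf Ee^{t\langle h,h'\rangle}\le1.04$ for $0\le t\le M/(50\Lambda^2)$.

**Claim 8** *If such an obstruction exists, then $\mathrm{Opt}(q,\eta/(640\Lambda))>M/50$. If moreover $q=\mu$, then $\mathrm{Opt}(\mu,\eta/640)>M/(50\Lambda^2)$ and $\tau(\eta/640)\ge M/(2\Lambda^2)$.*

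**Proof:** The map $u\mapsto\ln(1+u)$ is increasing and 2-Lipschitz on $[-\frac12,\frac12]$. So $s+\ln(1+h/\Lambda)$ is monotone, and $(1+h/\Lambda)q$ is a monotone distribution. Apply Fact 2 to it. If $q=\mu$, then $h$ itself is monotone and we use $(1+h)\mu$ instead. ■

The following dichotomy is our main technical result. It is proved in Section 4.2.

**Theorem 9** *Let $0<\eta\le1$ and $M\ge K/\eta^2$. Suppose there is no $(\eta,M,42\ln M)$-obstruction at $q$. Then for every prior with $\bar p>0$ and $D(\bar p)\le1/M$, there is a partition $\pi$ with*
$$W(\pi)\le2(M\eta^2)^{2/3}\qquad\text{and}\qquad\mathbf E_p\,\mathrm{err}(\pi,p)\le9\eta.$$

It implies an inequality that plays the role of the isoperimetric inequality in [23].

**Corollary 10** *Under the hypotheses of Theorem 9 on $\eta$, $M$ and $q$, there are a function $\psi$ and a random partition $\pi$, always satisfying $W(\pi)\le2(M\eta^2)^{2/3}$, such that every monotone $p$ has*
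$$\mathbf E_\pi\,\mathrm{err}(\pi,p)\le9\eta\,\big(2+M\,\mathrm{adv}_\psi(p)\big).$$

**Proof:** Consider a game in which one player chooses $\psi:P\to[-1,1]$ and a distribution over partitions obeying the bound on $W$. The other player chooses a prior. The first player pays $\mathbf E[\mathrm{err}(\pi,p)-9\eta M\,\mathrm{adv}_\psi(p)]$.

Given a prior, put $\lambda=2+MD(\bar p)$ and replace each $p$ by $q+(p-q)/\lambda$. The new mean is positive, and by convexity its divergence is at most $1/M$. Theorem 9 therefore gives a partition whose expected err under the original prior is at most $9\eta\lambda$. Choosing $\psi$ with $\mathrm{adv}_\psi(\bar p)=D(\bar p)$ makes the payment at most $18\eta$. By Fact 3, a single strategy achieves this against all priors. ■

**Proof of Theorem 6:** Let $\eta=\epsilon/1000$. Take $M=C_1m\ln^2m$ in part (i) and $M=C_1m$ in part (ii), where $C_1$ is a large constant. For large $C_0$, Claim 8 shows that an $(\eta,M,42\ln M)$-obstruction would contradict the hypothesis. So Corollary 10 supplies $\psi$ and $\pi$ satisfying Lemma 7. The number of draws is $O(M+W(\pi)^{3/2}/\epsilon^2)=O(M)$. ■

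## 4 Lower bounds

Section 4.1 builds obstructions from a metric that has no good clustering. Section 4.2 obtains such a metric from a prior. The remaining subsections give applications.

### 4.1 The lower bound technique

Fix $0<\eta\le1$ and $M\ge K/\eta^2$, and set $\theta=1/(M^2\eta)$. Let $d$ be a pseudometric on $P$ with values in $[0,1]$, and let $B(x,t)$ denote its closed balls. Define
$$r(x)=\min\{t:\ t^3q(B(x,t))\ge\theta\},\qquad R=q[r].$$
Then $0<r\le1$. The function $r$ is 1-Lipschitz, because $B(y,t+d(x,y))\supseteq B(x,t)$. If $R$ is small, there is a good clustering.

**Lemma 11** *If $R\le\eta$, there is a partition $\pi$ with $W(\pi)\le2(M\eta^2)^{2/3}$, and a center in each cell, such that $\sum_xq(x)d(x,z(x))\le4\eta$. Here $z(x)$ is the center of the cell of $x$.*

**Proof:** Scan the points in order of increasing $r$. Make $x$ a center if it is farther than $4r(x)$ from all earlier centers. Then distinct centers $z,z'$ have $d(z,z')>4\max(r(z),r(z'))$. Also, each $x$ has a center $z'$ with $r(z')\le r(x)$ and $d(x,z')\le4r(x)$. Assign every point to a nearest center. This gives the bound on distances.

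Let $C$ be the cell of $z$ and let $x\in C$. We claim that $r(z)\le2r(x)$. This is clear if the center $z'$ above equals $z$. Otherwise $4r(z)<d(z,z')\le2d(x,z')\le8r(x)$.

The cell $C$ contains $B(z,r(z))$, so $q(C)\ge\theta/r(z)^3$. Hence
$$q(C)^{2/3}\le\theta^{-1/3}r(z)q(C)\le2\theta^{-1/3}q[r\mathbf 1_C].$$
Summing over cells gives $W(\pi)\le2\eta\theta^{-1/3}=2(M\eta^2)^{2/3}$. ■

When $R$ is large we need the metric to be compatible with the order. Let $\sigma$ be a monotone function and let $L\ge1$. We say that $(d,\sigma)$ *has $L$-bumps* if $d(x,y)\le\sigma(y)-\sigma(x)$ whenever $x\le y$, and for each $\rho\in(0,1]$ there is a finite measure $\nu_\rho$ on functions $\phi:P\to[0,1]$, called bumps, such that:

- **(B1)** $\nu_\rho\{\phi(x)>u\}=1-u$ for all $x\in P$ and $u\in[0,1]$.
- **(B2)** $\nu_\rho\{\phi(x)>0,\ \phi(y)>0\}\le M^{-3}$ whenever $d(x,y)>\rho/2$.
- **(B3)** $\phi+(L/\rho)\sigma$ is monotone for every bump $\phi$.

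Call a bump *large* if its support has $q$-measure greater than $9\theta/\rho^3$. If $r(x)>\rho/2$, then $q(B(x,\rho/2))<8\theta/\rho^3$. A large bump therefore covers measure more than $\theta/\rho^3$ outside this ball. By (B2) and Markov's inequality,
$$\nu_\rho\{\phi\text{ is large},\ \phi(x)>0\}\le M^{-3}\rho^3/\theta\le1/M\qquad\text{if }r(x)>\rho/2.\tag{3}$$

**Lemma 12** *Suppose $(d,\sigma)$ has $L$-bumps. Put $\Lambda=6L$ and $g=\sigma-s$. If $q[\min(1,g^2)]\le4/M$, $M\ge16\Lambda^2/\eta$ and $R>\eta$, then there is an $(\eta,M,\Lambda)$-obstruction at $q$.*

**Proof:** *The construction.* A *scale* is a power $\rho$ of $1/2$ in $[\eta/3,1]$. Its weight is the 1-Lipschitz function
$$w_\rho(x)=\big(\min(r(x)-\rho/2,\ 2\rho-r(x))\big)_+ .$$
We have $w_\rho\le3\rho/4$. At each point at most two weights are nonzero, and their sum is at most $r(x)$. If $r(x)\ge\eta/2$, then some scale has $3\rho/4\le r(x)\le3\rho/2$, and for this scale $w_\rho(x)\ge r(x)/3$.

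Independently for each scale, take a Poisson process of bumps with intensity $\nu_\rho$ and delete the large ones. Let $Y_\rho$ be the pointwise maximum of the remaining bumps and the zero function. With $\gamma=\eta/R<1$, set
$$\zeta=\gamma\sum_\rho w_\rho\cdot(Y_\rho-1/e).$$
Let $H$ be the function $\Lambda g+\zeta$ truncated to $[-2,2]$. Writing $\tilde u=u-q[u]$, we put $h=\tilde H/8$. Clearly $q[h]=0$ and $|h|\le\frac12$.

*Monotonicity.* Let $x\le y$ and $\Delta=\sigma(y)-\sigma(x)$. By (B3), $Y_\rho(y)\ge Y_\rho(x)-L\Delta/\rho$. At most four weights are nonzero at $x$ or $y$, so
$$\zeta(y)-\zeta(x)\ge-\sum_\rho|w_\rho(y)-w_\rho(x)|-\sum_\rho w_\rho(x)\frac{L\Delta}\rho\ge-4\Delta-\tfrac32L\Delta\ge-\Lambda\Delta.$$
Thus $\Lambda g+\zeta$ decreases by at most $\Lambda(s(y)-s(x))$ from $x$ to $y$. Truncation preserves this, so $h+\Lambda s/8$ is monotone.

*The mean.* Without the deletions, (B1) would give $\Pr[Y_\rho(x)\le u]=e^{u-1}$ on $[0,1]$, and so $\mathbf EY_\rho(x)=1/e$. If $w_\rho(x)>0$, then by (3) the deletions change $Y_\rho(x)$ with probability at most $1/M$. Hence $|\mathbf E\zeta|\le1/M$.

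Since $|\zeta|\le1$, there is no truncation where $\Lambda|g|\le1$. So $b=\mathbf EH$ satisfies $|b|\le2\Lambda\min(1,|g|)+1/M$ everywhere. Using the hypotheses on $g$ and $M$, we get
$$\|b\|_2\le5\Lambda/\sqrt M,\qquad q\{\Lambda|g|>1\}\le4\Lambda^2/M\le\eta/4.\tag{4}$$
Also $|H-b|\le\gamma r$, because $H(x)$ ranges over an interval of length at most $\gamma r(x)$.

*The effect of one bump.* Let $U$ be the set of points at which some weight is nonzero. On $U$ we have $r>\eta/6$. Define a seminorm by $\|v\|_*^2=22\theta\,q[\mathbf 1_Uv^2/r]$. Then
$$\|v\|_*\le\frac{12\|v\|_2}{M\eta}\ \text{ for all }v,\qquad\|v\|_*\le\frac5M\ \text{ if }|v|\le\gamma r.\tag{5}$$

Adding a bump $\phi$ of scale $\rho$ that is not large changes $H$ pointwise by at most $w_\rho\mathbf 1_{\phi>0}$. So it changes $\langle H,v\rangle$ by at most $c_\phi=q[w_\rho\mathbf 1_{\phi>0}|v|]$. We have $r<2\rho$ wherever $w_\rho>0$, and Cauchy–Schwarz gives
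$$c_\phi^2\le\frac{9\theta}{\rho^3}\,q[w_\rho^2\mathbf 1_{\phi>0}v^2]\le11\theta\,q[\mathbf 1_{w_\rho>0}\mathbf 1_{\phi>0}\,v^2/r].$$
Thus $c_\phi\le\|v\|_*$, and by (B1) the integrals $\int c_\phi^2\,d\nu_\rho$ over bumps that are not large sum to at most $\|v\|_*^2$. So Fact 4 applies to $\langle H,v\rangle$ with $a=\|v\|_*$. For the same reason it applies to $G=q[\,|H-q[b]|\,]$ with $a=\|1\|_*$.

*Correlations.* Write $\tilde H=\tilde b+(H-b)-q[H-b]$. The last term is a constant of size at most $\gamma R=\eta$. By (4), (5) and $M\eta^2\ge1$, we have $\|\tilde b\|_*\le60\Lambda/M$, and always $\|\tilde H\|_*\le77\Lambda/M$.

Let $H'$ be an independent copy of $H$. Then $64\langle h,h'\rangle=\langle H,\tilde H'\rangle$. Given $H'$, this has mean $\langle b,\tilde H'\rangle=\langle H',\tilde b\rangle$. That quantity in turn has mean $\|\tilde b\|_2^2\le25\Lambda^2/M$. Applying Fact 4 first to $H$ and then to $H'$, we obtain
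$$\mathbf E\langle H,\tilde H'\rangle^2\le(77^2+60^2+25^2)\Lambda^4/M^2,$$
$$\mathbf Ee^{t\langle H,\tilde H'\rangle}\le\exp\big(25t\Lambda^2/M+2(77t\Lambda/M)^2\big)\qquad\text{for }0\le t\le M/(77\Lambda).$$
Hence $\mathbf E\langle h,h'\rangle^2\le3\Lambda^4/M^2$, and $\mathbf Ee^{t\langle h,h'\rangle}\le1.01$ for $0\le t\le M/(50\Lambda^2)$.

*Distance.* Suppose $r(x)\ge\eta/2$ and $\Lambda|g(x)|\le1$. Choose a scale with $w_\rho(x)\ge r(x)/3$. The events $Y_\rho(x)=0$ and $Y_\rho(x)>\frac12$ each have probability at least $\frac13$. So $\mathbf E|Y_\rho(x)-a|\ge\frac16$ for every real $a$. Conditioning on the other scales gives $\mathbf E|H(x)-q[b]|\ge\gamma r(x)/18$. By (4),
$$\mathbf EG\ge(\eta-\eta/2-\eta/4)/18=\eta/72.$$
Both $G$ and $q[H]$ have standard deviation at most $\|1\|_*\le12\eta/K$. So with probability at least $0.99$,
$$q[|\tilde H|]\ge G-|q[H]-q[b]|\ge\eta/80.$$
Condition $h$ on this event. The two correlation bounds grow by a factor of at most $0.99^{-2}$, and the conditioned $h$ is an obstruction. ■

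### 4.2 Bumps from a prior

Given a prior with $\bar p>0$, write $f=p/\bar p$, so that $\mathbf Ef(x)=1$ for every $x$. Define
$$d(x,y)=\tfrac12\mathbf E|f(x)-f(y)|=1-\mathbf E\min(f(x),f(y)),\qquad\sigma=\ln(\bar p/\mu).$$
We call $d$ the *posterior metric*. The bound in the next lemma does not involve $N$, and this is why our main theorems do not.

**Lemma 13** *The pair $(d,\sigma)$ has $(7\ln M)$-bumps.*

**Proof:** Let $x\le y$ and $\Delta=\sigma(y)-\sigma(x)$. Monotonicity of $p$ says that $f(y)\ge e^{-\Delta}f(x)$. Hence $d(x,y)\le1-e^{-\Delta}\le\Delta$.

Let $k=\lceil6\ln M/\rho\rceil\le7\ln M/\rho$. Draw $f_1,\dots,f_k$ independently from the prior, and give $(t_1,\dots,t_k)$ Lebesgue measure on $(0,\infty)^k$. Put
$$F(x)=\min_{i\le k}f_i(x)/t_i,\qquad\phi(x)=\big(1-F(x)^{-k}\big)_+,$$
with $\phi(x)=0$ when $F(x)=0$. Let $\nu_\rho$ be the resulting measure on nonzero functions $\phi$.

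We have $\phi(x)>u$ exactly when $t_i<(1-u)^{1/k}f_i(x)$ for all $i$. This event has measure $1-u$, which proves (B1) and shows that $\nu_\rho$ is finite.

Both $\phi(x)$ and $\phi(y)$ are positive exactly when $t_i<\min(f_i(x),f_i(y))$ for all $i$. This event has measure $(1-d(x,y))^k$, which proves (B2).

Finally, for $x\le y$ we have $F(y)\ge e^{-\Delta}F(x)$. Since $\phi$ is a nondecreasing $k$-Lipschitz function of $\ln F$, we get $\phi(y)\ge\phi(x)-k\Delta$. This proves (B3). ■

**Proof of Theorem 9:** Use the posterior metric, with $\Lambda=42\ln M$ and $g=\ln(\bar p/q)$. By (2), $q[\min(1,g^2)]\le4/M$. Also $M\eta\ge\sqrt{KM}\ge16\Lambda^2$. There is no obstruction, so Lemmas 12 and 13 give $R\le\eta$.

Take the partition from Lemma 11, and use $a=f(z)$ on the cell with center $z$. Then
$$\mathrm{err}(\pi,p)\le\sum_xf(x)\,|\bar p(x)-q(x)|+\sum_xq(x)\,|f(x)-f(z(x))|.$$
The expectation is at most $\|\bar p-q\|_1+8\eta\le\sqrt{2/M}+8\eta\le9\eta$. ■

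### 4.3 The sample complexity of testing uniformity

In this subsection and the next, $q=\mu$.

**Theorem 14** *For every poset, every base distribution $\mu$ and every $\epsilon\le1/2$,*
$$\mathrm{Opt}(\mu,\epsilon/C_0)\ge\frac{\tau(\epsilon)}{C_0\ln^2\tau(\epsilon)}\qquad\text{and}\qquad\mathrm{Opt}(\mu,\epsilon)\le C_0\,\tau(\epsilon/C_0)\ln^2\tau(\epsilon/C_0).$$

**Proof:** Let $\eta=\epsilon/1000$.

*Upper bound.* Put $\tau=\tau(\eta/640)$ and $M=C_1\tau\ln^2\tau$ for a large constant $C_1$. By Claim 5, $M\ge K/\eta^2$. An $(\eta,M,42\ln M)$-obstruction would give $\tau\ge M/(2(42\ln M)^2)>\tau$ by Claim 8. So there is none, and Corollary 10 and Lemma 7 give a tester that makes $O(M)$ draws.

*Lower bound.* Put $M=\tau(\epsilon)$. If $M<K/\eta^2$, Claim 5 suffices. Otherwise take a prior attaining $\tau(\epsilon)$. Consider the *halved* prior, in which each $p$ is replaced by $(p+\mu)/2$. Its mean is positive, and by (1) has divergence at most $1/M$. We show that its posterior metric has $R>\eta$. Then Lemmas 12 and 13 give an obstruction, and Claim 8 completes the proof.

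Suppose that $R\le\eta$. The proof of Theorem 9 gives a partition with $W=W(\pi)\le2(M\eta^2)^{2/3}$ whose expected loss under the original prior is at most $36\eta$. So the differences $\delta_C=p(C)-\mu(C)$ satisfy $\mathbf E\sum_C|\delta_C|\ge\epsilon/2$.

The functions $e_C=\mathbf 1_C/\sqrt{\mu(C)}$ are orthonormal. Let $h=p/\mu-1$. Two applications of Cauchy–Schwarz give
$$\frac{\epsilon^2}4\le W\,\mathbf E\sum_C\frac{\delta_C^2}{\mu(C)^{2/3}}=W\sum_C\mu(C)^{1/3}\,\mathbf E\langle h,e_C\rangle^2\le W^{3/2}\,\|\mathbf E\,h\otimes h\|_{HS}.$$
The right side equals $W^{3/2}/M\le3\eta^2$, a contradiction. ■

### 4.4 Posets with two levels

We now evaluate the formula in some examples. The next lemma is a version of the subcube construction of [23]. By Theorem 14, only a second moment has to be computed.

**Lemma 15** *Let $A$ be a random up-set of fixed measure $\alpha\le1/2$. Suppose that the function $x\mapsto\Pr[x\in A]/\alpha$ has variance at most $v\le1$ under $\mu$. Then $1/\tau(\epsilon)\le16\epsilon^2(v+\sqrt\alpha)$ for $\epsilon\le1/2$.*

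**Proof:** Let $Y$ be the sum of $J=\lfloor1/(2\alpha)\rfloor$ independent copies of $\mathbf 1_A$, and let $h=4\epsilon(Y-J\alpha)$. We have $J\alpha\in[\frac14,\frac12]$, and $Y$ vanishes on a set of measure at least $\frac12$. So $(1+h)\mu$ is always a monotone distribution that is $\epsilon$-far from $\mu$.

In the positive semidefinite order,
$$\mathbf E\,h\otimes h\preceq\mathbf Eh\otimes\mathbf Eh+16\epsilon^2J\,\mathbf E\,\mathbf 1_A\otimes\mathbf 1_A.$$
Here $\|\mathbf Eh\|_2^2\le16\epsilon^2v$. For an independent copy $A'$,
$$\|\mathbf E\,\mathbf 1_A\otimes\mathbf 1_A\|_{HS}^2=\mathbf E\mu(A\cap A')^2\le\alpha\,\mathbf E\mu(A\cap A')\le2\alpha^3.$$
The lemma follows from (1). ■

On the cube, a random monotone subcube of codimension $\lceil2\log_2n\rceil$ has $v=O(\log^2n/n)$. In the other direction, Corollary 6 of [23] and (1) give $\tau=O(n/\epsilon^2)$. So the formula recovers the known answer $\tilde\Theta(n/\epsilon^2)$.

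Now let $\mu$ be uniform. Let $P$ consist of two antichains $V_0,V_1$ of equal size, with at least one relation, and with every relation going from $V_0$ up to $V_1$. Call $P$ *symmetric* if its automorphisms act transitively on each level. For nonempty $S\subseteq V_0$, let $S^+$ be the set of elements of $V_1$ above some element of $S$. Put
$$e(S)=\frac{|S^+|}{|S|}-1,\qquad T=\max_S\ \min\Big\{\sqrt{|V_0|/|S|},\ e(S)^{-2}\Big\}.$$
Symmetry gives $e(S)\ge0$, and taking $S=V_0$ gives $T\ge1$.

**Theorem 16** *For every symmetric two-level poset and every $\epsilon\le1/(2C_0)$, we have $\mathrm{Opt}(\mu,\epsilon)=\tilde\Theta(T/\epsilon^2)$, where the notation hides powers of $\ln(T/\epsilon)$.*

**Proof:** By Theorem 14 it suffices to show that $\tau(\epsilon)=\tilde\Theta(T/\epsilon^2)$ for $\epsilon\le1/2$.

For the lower bound, use Claim 5 if $T<2$. Otherwise let $S$ attain $T$, and apply Lemma 15 to the image of $S\cup S^+$ under a random automorphism. Here $v\le e(S)^2\le1/T$ and $\alpha\le2/T^2$.

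For the upper bound, let $M=\tau(\epsilon)$ and $\eta=\epsilon/1000$. We may assume that $M\ge K/\eta^2$. By convexity of the norm in (1), some optimal prior is invariant under automorphisms. Halve it, so that $R>\eta$ as in the proof of Theorem 14.

The density $\bar p/\mu$ equals $1-a$ on $V_0$ and $1+a$ on $V_1$, where $a^2\le1/M$ by (1). So $\sigma$ increases by at most $3/\sqrt M\le\eta/2$ from $V_0$ to $V_1$. The function $r$ is Lipschitz and constant on each level. Hence $r>\eta/2$ everywhere.

Let $L=7\ln M$ and $\beta=3L/(\eta\sqrt M)\ge1/M$, and suppose first that $\beta\le1/4$. For a bump $\phi$ of $\nu_\eta$, let $S_\phi=\{x\in V_0:\phi(x)>\beta\}$. By (B3), $\phi$ is positive on $S_\phi^+$. Integrating over the bumps that are not large, (B1) and (3) give
$$\int|S_\phi|\,d\nu_\eta\ge(1-2\beta)|V_0|,\qquad\int|S_\phi^+|\,d\nu_\eta\le|V_0|.$$
So some nonempty $S$ has $e(S)\le4\beta$ and $|S|/N\le9\theta/\eta^3=9/(M\eta^2)^2$. This gives $M\eta^2\le144L^2T$. If $\beta>1/4$, the same inequality holds because $T\ge1$. Hence $M=O(\epsilon^{-2}T\ln^2(T/\epsilon))$. ■

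Suppose that the relations form a cycle of length $N$. Then every proper subset $S$ of $V_0$ has $e(S)\ge1/|S|$, with equality for arcs. So $T=\Theta(N^{2/5})$.

Next consider levels $k$ and $k+1$ of the cube of dimension $n=2k+1$. The $k$-sets containing $j=\lceil4\log_2n\rceil$ fixed elements have density at most $n^{-4}$ and $e(S)=j/(k+1-j)$. So $T=\Omega(n^2/\log^2n)$.

Conversely, Lovász's form of the Kruskal–Katona theorem [19] says that, for real $u\ge k+1$, any $\binom u{k+1}$ sets of size $k+1$ have at least $\binom uk$ subsets of size $k$. Applied to complements, it gives $e(S)\ge1/k$ whenever $|S|\le|V_0|/3\le\binom{2k}{k+1}$. So $T=O(n^2)$.

### 4.5 Identity testing and learning

**Theorem 17** *Let $\epsilon\le1/2$ and $m\ge1/\epsilon^2$. Suppose that $\mathrm{Opt}(q,\epsilon/(C_0\ln m))\le m$ for every monotone $q$ of full support. Then $O(\epsilon m^2)$ draws suffice to learn any monotone distribution on $P$ to $L_1$ error $\epsilon$ with probability $0.9$.*

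**Proof:** Take $\eta$ and $M=C_1m$ as in the proof of Theorem 6(ii), so that there is no obstruction at any $q$. Given a prior with $\bar p>0$, apply Theorem 9 with $q=\bar p$. Make $n=\lceil M^2\eta\rceil$ draws, and spread the empirical mass of each cell over that cell in proportion to $q$.

If the true cell masses were used, the error would be at most $2\,\mathrm{err}(\pi,p)$. The expected sampling error in a cell $C$ is at most
$$\min\big(2p(C),\sqrt{p(C)/n}\big)\le(2/n)^{1/3}p(C)^{2/3}.$$
By concavity, the expected total error under the prior is at most $18\eta+(2/n)^{1/3}W(\pi)\le21\eta$.

The same bound on the best achievable error holds for every prior, as we see by giving $\mu$ a weight tending to zero. Estimators that use $n$ draws form a compact convex set, on which the expected error is convex. By Fact 3, one estimator has expected error at most $21\eta$ for every monotone $p$. Now apply Markov's inequality. ■

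A learner can test whether two unknown monotone distributions are equal, and such a tester can test identity. So for any family of posets, these three problems are either all easy or all hard, with identity testing taken in the worst case over $q$.

## 5 Constructing the tester in polynomial time

The game in Corollary 10 has exponential size. In this section, where $q=\mu$, we replace it by a flow problem.

**Theorem 18** *There is a polynomial-time algorithm that, given $P$, a rational $\mu$ and a rational $\epsilon\le1/2$, outputs a tester for identity to $\mu$ at distance $\epsilon$. The tester makes $O\big(\mathrm{Opt}(\mu,\epsilon/C_0)\ln^3(N/\epsilon)\big)$ draws.*

We first show that arbitrary metrics have bumps if we allow a factor of $\log N$. The construction is related to clustering by exponential shifts [21].

**Lemma 19** *If $d(x,y)\le\sigma(y)-\sigma(x)$ for all $x\le y$, then $(d,\sigma)$ has $L$-bumps with $L=8\ln(NM^3)$.*

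**Proof:** Let $\beta=L/(2\rho)$ and $f_z(x)=e^{-\beta d(x,z)}/\sum_{z'}e^{-\beta d(x,z')}$. Give the pair $(z,t)$ counting measure times Lebesgue measure on $P\times(0,1)$, and let $\phi=(1-t/f_z)_+$.

Property (B1) holds because $\sum_zf_z(x)=1$. If $d(x,y)>\rho/2$, then $\sum_z\min(f_z(x),f_z(y))\le Ne^{-\beta\rho/4}=M^{-3}$, which is (B2). Property (B3) holds because $\ln f_z$, and hence $\phi$, is $2\beta$-Lipschitz. ■

**Proof of Theorem 18:** Let $\eta=\epsilon/1000$ and $M\ge K/\eta^2$.

*The program.* A *hub* is a pair $j=(z_j,a_j)$, where $z_j\in P$ and $a_j\le1$ is a power of $1/2$ with $a_j^3\ge\min_x\mu(x)/8$. A *routing* consists of the following data.

1. Numbers $0\le\alpha_{xj}\le y_j\le1$ such that $\alpha_x=\sum_j\alpha_{xj}\le1$ for every $x$, and
$$\sum_ja_j^2y_j+\sum_{x,j}\mu(x)\alpha_{xj}/a_j\le6(M\eta^2)^{2/3}.\tag{6}$$
2. For each $x$, a flow that sends $\alpha_{xj}$ units from $x$ to $z_j$ for every $j$. It may use each comparable pair in either direction, with capacity one.

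Routings form a polytope of polynomial size. For $u<v$, let $\ell(u,v)$ be the total flow on this pair in both directions, where the flow of $x$ has weight $\mu(x)$. For a monotone $p=f\mu$, define
$$\mathrm{cost}(p)=\sum_x\mu(x)(1-\alpha_x)+\sum_{u<v}\ell(u,v)\big(f(v)-f(u)\big).$$
Decomposing the flows into paths shows that the second sum is at least $\sum_{x,j}\mu(x)\alpha_{xj}|f(x)-f(z_j)|$. This step is the canonical path argument of [23].

Our program minimizes, over routings and functions $\psi:P\to[-1,1]$, the quantity
$$\max_{p\text{ monotone}}\ \big(\mathrm{cost}(p)-4\eta M\,\mathrm{adv}_\psi(p)\big).\tag{7}$$
This objective is convex, and its value and a subgradient can be found by linear programming. So the ellipsoid method [13] minimizes it to within $\eta$ in polynomial time. We double $M$ until we obtain a solution of value at most $5\eta$.

*The search stops early.* Let $m=\mathrm{Opt}(\mu,\eta/640)$. By Claim 5 and Fact 1, $m=\Omega(1/\eta^2)$ and $m=O(\sqrt N/\eta^2)$. Let $\Lambda=48\ln(NM^3)$. Some $M=O(m\ln^2(N/\epsilon))$ in the doubling sequence satisfies $M\ge50\Lambda^2m$ and $M\ge16\Lambda^2/\eta$. By Claim 8 there is no $(\eta,M,\Lambda)$-obstruction. We show that for this $M$ the minimum of (7) is at most $4\eta$.

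Suppose first that $p=f\mu$ is monotone and $D(p)\le1/M$. Give each pair $u<v$ the length $f(v)-f(u)$. Let $d$ be the undirected shortest path distance, capped at 1, and let $\sigma=f-1$. By (2) and Lemmas 12 and 19, we have $R\le\eta$.

Take the clustering of Lemma 11. For a cell $C$ with center $z$, set $y_j=1$ for the hub $j=(z,a)$ with $a\le\mu(C)^{1/3}<2a$. Send each $x\in C$ with $d(x,z)<1$ to this hub along a shortest path. Set $\alpha_x=0$ for all other points, and $y_j=0$ for all other hubs. The cell contributes at most $3\mu(C)^{2/3}$ to (6), so this is a routing. It has $\mathrm{cost}(p)\le4\eta$.

For a general monotone $p$, apply this construction to $\mu+(p-\mu)/\lambda$ with $\lambda=1+MD(p)$. The resulting routing has $\mathrm{cost}(p)\le4\eta\lambda$. Choosing $\psi$ with $\mathrm{adv}_\psi(p)=D(p)$ makes the expression inside (7) at most $4\eta$. By Fact 3, one routing and one $\psi$ achieve this for all $p$.

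*Rounding.* Take a solution of value at most $5\eta$. Every monotone $p$ with $\mathrm{adv}_\psi(p)<1/M$ then has $\mathrm{cost}(p)\le9\eta$. We obtain $\pi$ by the rounding method of Kleinberg and Tardos [16].

Let $n_0$ be the number of hubs, and let $J=\lceil2\ln(1/\eta)\rceil$. Discard the points with $\alpha_x<1/2$. In each of $Jn_0$ rounds, choose a uniform hub $j$ and a uniform $t\in[0,1]$, and assign to $j$ every remaining point with $\alpha_{xj}>t$. Discard all points left at the end. The points assigned to each hub form a cell, and the discarded points form one more cell.

A point $x$ is assigned to $j$ with probability at most $2\alpha_{xj}$. It is discarded with probability at most $2(1-\alpha_x)+\eta$. The two bounds on the loss of a cell from Section 2 give $\mathbf E\,\mathrm{loss}(\pi,p)\le4\,\mathrm{cost}(p)+2\eta$. This is at most $38\eta$ when $\mathrm{adv}_\psi(p)<1/M$, so Lemma 7 applies.

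The cell $C_j$ of hub $j$ is nonempty with probability at most $Jy_j$. For every $a>0$ we have $\mu(C_j)^{2/3}\le a^2+\mu(C_j)/a$. Apply this to the nonempty cells with $a=a_jJ^{-1/3}$. By (6),
$$\mathbf EW(\pi)\le1+12J^{1/3}(M\eta^2)^{2/3}.$$
If $W(\pi)$ exceeds 100 times this bound, the tester skips step 2 and accepts. This adds at most $0.01$ to its error probability. The total number of draws is $O(M\sqrt J)=O(m\ln^3(N/\epsilon))$. ■
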